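\documentclass[11pt,a4paper]{article}

\usepackage[top=37mm, bottom=33mm, left=27mm, right=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb, amsthm, mathtools, bm}
\usepackage{titlesec}
\newcommand{\addperiod}[1]{#1.}
\titleformat{\section}[hang]{\normalfont\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\sffamily\bfseries}{\thesubsection.}{0.5em}{\addperiod}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
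\newcommand{\tr}{^{\top}}
\newcommand{\xb}{{\bm x}}
\newcommand{\ub}{{\bm u}}
\newcommand{\vb}{{\bm v}}
\newcommand{\bb}{{\bm b}}
\newcommand{\cb}{{\bm c}}
\newcommand{\eb}{{\bm e}}
\newcommand{\qb}{{\bm q}}
\newcommand{\xib}{{\bm \xi}}
\newcommand{\thb}{{\bm \theta}}
\newcommand{\rhob}{{\bm \rho}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Ct}{\widetilde{C}}

\title{A real-variable proof of low-rank approximability\\ for a class of parametrized systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Sutti and Vanzan on the low-rank approximability of the solutions of a monotone parametrized system $A(\xib)\xb(\xib)+g(\xb(\xib))=\bb(\xib)$. The original argument continues the solution map holomorphically to a Bernstein polyellipse. We show that no continuation is needed: monotonicity and the mean value theorem make the solution map smooth, and integration by parts in one variable then controls its Chebyshev coefficients. The proof is self-contained, gives the same rates for the same approximant with explicit constants, and applies to smooth data with nonaffine parameter dependence. For holomorphic data, the extension and an exponential-type rate follow afterwards from the same coefficient estimate.

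\medskip
\noindent\textbf{Key words.} parametrized systems, singular value decay, Chebyshev expansions, best $\ell$-term approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 41A10, 41A25
\end{abstract}

\section{Introduction}
We study the family of nonlinear equations
\begin{equation}\label{eq:system}
  F(\xb(\xib),\xib)\coloneqq A(\xib)\xb(\xib)+g(\xb(\xib))-\bb(\xib)=0,
  \qquad \xib\in\Gamma\coloneqq[-1,1]^p,
\end{equation}
in which the matrices $A(\xib)\in\R^{m\times m}$ are symmetric positive definite and $g(\vb)=(g_1(v_1),\dots,g_m(v_m))$ is monotone. Given samples $\xib_1,\dots,\xib_n\in\Gamma$, a low-rank solver approximates the whole matrix $X=[\xb(\xib_1),\dots,\xb(\xib_n)]$ at once. This can succeed only if the singular values $\sigma_1\geq\sigma_2\geq\cdots$ of $X$ decrease quickly.

Sutti and Vanzan \cite[Thm.~3.2]{SV26} established such a decay when $A$ is affine and $g$ and $\bb$ are entire, extending the linear theory of Kressner and Tobler \cite[Sec.~2]{KT11}. Let $\cb$ be the sequence of Chebyshev coefficients of $\xb$, and let $\Xt_\ell$ be the approximation of $X$ obtained from the $\ell$ largest of them. Their estimates read, for every $s\in(0,1]$,
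\begin{equation}\label{eq:SV}
  \max\big\{\|X-\Xt_\ell\|_{\F},\,\sigma_\ell\big\}
  \leq \sqrt{n}\,\Ct(p,s,\rhob)\,C_{\cO}\,\|\cb\|_s\,(\ell+1)^{-\left(\frac1s-1\right)}.
\end{equation}
Here $C_{\cO}$ bounds a holomorphic extension of $\xb$ on an open set $\cO\subset\CC^p$ that contains a Bernstein polyellipse with parameters $\rhob$. The proof has five stages. It constructs the extension by a theorem of Cohen and DeVore \cite[Thm.~2.5]{CD15}, fits a polyellipse into $\cO$, invokes the multivariate Bernstein bound on the coefficients \cite[Thm.~3.2]{ABW22}, invokes their $\ell^s$ summability \cite[Lemma~3.5]{ABW22}, and applies Stechkin's inequality. We know of no other proof of this theorem.

Related results fall into two groups. The first also relies on holomorphy. A particularly short argument of this kind is due to Ohlberger and Rave \cite[Thm.~3.1]{OR16}, who bound the Kolmogorov widths of linear coercive problems and point out that the method applies more widely. It combines a holomorphic extension with a finite cover by Taylor expansions, so it controls singular values but does not address $\Xt_\ell$. For a recent use of polyellipses in another setting, see \cite[Prop.~4.14]{HSZ26}. The second group works with real variables. Chernov and L\^e \cite{CL23} and Harbrecht, Schmidlin, and Schwab \cite{HSS23} prove analytic and Gevrey regularity for semilinear problems. They track the growth of the derivatives with their order, which requires combinatorial estimates for the Leibniz or Fa\`a di Bruno formula. That smoothness alone forces an algebraic decay of singular values is classical; see, e.g., \cite[Sec.~2]{GH19}.

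\subsection{Contributions}
Our main contribution is a proof of the theorem that needs neither a complex extension nor growth estimates for derivatives. The point is that $p$ is finite and the constant may depend on $p$ and $s$. For a given $s$, it is therefore enough to know that the derivatives of one order $N>p/s$ are bounded, and for a smooth periodic function this is automatic. The first four stages above are thus replaced by a difference quotient and an integration by parts. The fifth takes two lines, which we include. Beyond calculus and linear algebra, we use only the Weierstrass approximation theorem.

The outcome, Theorem~\ref{thm:main}, holds for $C^\infty$ data and has the number $2^{1/s-1}$ in place of $\Ct C_{\cO}$. In particular, it gives \eqref{eq:SV} with $\Ct=2^{1/s-1}$ whenever the upper bound $C_{\cO}$ is taken to be at least $1$. Some such convention is necessary if $\Ct$ is to depend on $(p,s,\rhob)$ only, since the left-hand side of \eqref{eq:SV} scales linearly with $\xb$ and the right-hand side quadratically. We also prove the other scale-invariant form of \eqref{eq:SV}, which keeps $C_{\cO}$ and drops $\|\cb\|_s$.

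None of the individual tools is new. The derivative formula \eqref{eq:derivative} is that of the implicit function theorem; cf.\ \cite[Sec.~2]{HSS23}. Integration by parts is the textbook way to bound Chebyshev coefficients of differentiable functions \cite[Ch.~7]{Tre13}. Our proof of Stechkin's inequality is the usual one; see \cite[Lemma~3.6]{CD15} and, for its history, \cite[Sec.~7.4]{DTU16}. The matrix $\Xt_\ell$ and the columnwise estimate \eqref{eq:columns} are taken from \cite{SV26}. What we add is the observation that these tools suffice for the whole theorem.

\subsection{Outline of the paper}
Section~\ref{sec:problem} fixes the hypotheses and defines the approximant. Section~\ref{sec:lowrank} contains the complete proof. Section~\ref{sec:holomorphic}, on which that proof does not depend, specializes the estimates to holomorphic data, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:constants} examines the constants in \eqref{eq:SV}.

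\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\F}$ for the Frobenius norm, and $\eb_k$ for the $k$-th coordinate vector. The set $\N$ contains $0$. For $\qb\in\N^p$, we put $|\qb|\coloneqq\max_k q_k$ and let $\|\qb\|_0$ be the number of nonzero entries. For a sequence of vectors, $\|\cb\|_s\coloneqq(\sum_{\qb}\|\cb_{\qb}\|^s)^{1/s}$. The cosine acts entrywise on vectors, and $g'(\vb)\coloneqq\diag(g_1'(v_1),\dots,g_m'(v_m))$.

\section{Problem formulation}\label{sec:problem}
This section states our two hypotheses and rewrites \eqref{eq:system} in angular variables, in which Chebyshev series become cosine series.

\begin{assumption}[Smoothness]\label{ass:smooth}
The maps $A$ and $\bb$ are of class $C^\infty$ on a neighborhood of $\Gamma$, and $g_1,\dots,g_m\in C^\infty(\R)$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:monotone}
The matrix $A(\xib)$ is symmetric positive definite at each point of $\Gamma$, and $g_1,\dots,g_m$ are nondecreasing.
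\end{assumption}

Both are implied by the hypotheses of \cite[Thm.~3.2]{SV26}, where, in addition, $A$ is affine, $g$ is coercive, and $g$ and $\bb$ are entire. They determine $\xb(\xib)$ uniquely. Indeed, $F(\cdot,\xib)$ is the gradient of the strictly convex function
\[
  \vb\mapsto \tfrac12\vb\tr\! A(\xib)\vb+\sum_{i=1}^m\int_0^{v_i}g_i(t)\,\mathrm{d}t-\bb(\xib)\tr\vb,
\]
which tends to infinity with $\|\vb\|$ because the sum is at least $g(0)\tr\vb$.

For $\thb\in\R^p$ and $\vb\in\R^m$, set
\[
  \ub(\thb)\coloneqq\xb(\cos\thb),\qquad H(\vb,\thb)\coloneqq F(\vb,\cos\thb).
\]
Then $\ub$ is $2\pi$-periodic in each variable, $H$ is smooth, and $H(\ub(\thb),\thb)=0$. The Chebyshev polynomials $T_{\qb}$, $\qb\in\N^p$, and the Chebyshev coefficients of $\xb$ are given by\footnote{The integral displayed for $\cb_{\qb}$ in \cite{SV26} omits the Chebyshev weight and its normalization. The coefficients \eqref{eq:coefficients} are those of the expansion $\xb=\sum_{\qb}\cb_{\qb}T_{\qb}$ used there.}
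\begin{equation}\label{eq:coefficients}
  T_{\qb}(\cos\thb)=\prod_{k=1}^p\cos(q_k\theta_k),\qquad
  \cb_{\qb}\coloneqq\frac{2^{\|\qb\|_0}}{(2\pi)^p}\int_{[-\pi,\pi]^p}\ub(\thb)\prod_{k=1}^p\cos(q_k\theta_k)\,\mathrm{d}\thb .
\end{equation}
For $\ell\in\N$, let $\Lambda_\ell$ index $\ell$ coefficients of largest norm, with ties broken arbitrarily. (The next section shows that these objects are well defined.) The approximant of \cite{SV26} is
\[
  \Xt_\ell\coloneqq\sum_{\qb\in\Lambda_\ell}\cb_{\qb}\,\big[T_{\qb}(\xib_1),\dots,T_{\qb}(\xib_n)\big]\in\R^{m\times n},
\]
and its rank is at most $\ell$.

\section{Low-rank approximability}\label{sec:lowrank}
We first show that $\ub$ is smooth, then bound the coefficients $\cb_{\qb}$, and finally estimate the truncation error.

\begin{proposition}[Smooth dependence]\label{prop:smooth}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:monotone}, $\ub\in C^\infty(\R^p,\R^m)$.
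\end{proposition}
\begin{proof}
Fix $\thb$ and let $\thb'$ vary. The mean value theorem, applied to each $g_i$, gives $g(\ub(\thb'))-g(\ub(\thb))=g'(\vb)\,(\ub(\thb')-\ub(\thb))$, where $v_i$ lies between $u_i(\thb)$ and $u_i(\thb')$. Subtracting the equations at $\thb'$ and $\thb$, we find
\begin{equation}\label{eq:difference}
  \big(A(\cos\thb')+g'(\vb)\big)\big(\ub(\thb')-\ub(\thb)\big)=H(\ub(\thb),\thb)-H(\ub(\thb),\thb').
\end{equation}
Since $g_i'\geq0$, the eigenvalues of the symmetric matrix on the left are at least $\min_{\xib\in\Gamma}\lambda_{\min}(A(\xib))>0$. The right-hand side tends to zero as $\thb'\to\thb$. Hence $\ub$ is continuous, and $\vb\to\ub(\thb)$. Taking $\thb'=\thb+h\eb_k$ in \eqref{eq:difference}, dividing by $h$, and letting $h\to0$ gives
\begin{equation}\label{eq:derivative}
  \partial_k\ub(\thb)=-\big(A(\cos\thb)+g'(\ub(\thb))\big)^{-1}(\partial_{\theta_k}H)(\ub(\thb),\thb).
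\end{equation}
The right-hand side is a smooth function of the pair $(\ub(\thb),\thb)$. Thus $\ub\in C^N$ implies $\ub\in C^{N+1}$, for every $N\geq0$.
\end{proof}

By periodicity, the numbers
\[
  M_N\coloneqq\max_{1\leq k\leq p}\,\max_{\thb\in\R^p}\|\partial_k^N\ub(\thb)\|,\qquad N\in\N,
\]
are therefore finite. This is all we need to know about the system.

\begin{lemma}\label{lem:coefficients}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:monotone}, let $s\in(0,1]$ and $N\coloneqq\lfloor p/s\rfloor+1$. There is a constant $K=K(p,s)\geq1$ such that
\begin{equation}\label{eq:summable}
  \|\cb\|_s\leq K\max\{M_0,M_N\}<\infty .
\end{equation}
Moreover, $\xb=\sum_{\qb}\cb_{\qb}T_{\qb}$ on $\Gamma$.
\end{lemma}
\begin{proof}
Clearly $\|\cb_{\bm 0}\|\leq M_0$. For $\qb\neq\bm 0$, choose $k$ with $q_k=|\qb|$ and integrate by parts $j$ times with respect to $\theta_k$ in \eqref{eq:coefficients}. The boundary terms cancel by periodicity, so
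\begin{equation}\label{eq:decay}
  \|\cb_{\qb}\|\leq 2^pM_j\,|\qb|^{-j}\qquad\text{for every } j\in\N.
\end{equation}
The choice $j=N$ gives \eqref{eq:summable} with $K=2^p(1+\sum_{\qb\neq\bm 0}|\qb|^{-Ns})^{1/s}$. This is finite because $Ns>p$ and at most $p(i+1)^{p-1}$ indices satisfy $|\qb|=i$.

The case $s=1$ and the bound $|T_{\qb}|\leq1$ show that the Chebyshev series converges absolutely and uniformly on $\Gamma$. By orthogonality of the cosines, its sum has the same coefficients as $\xb$. The difference of the two is thus continuous and orthogonal to all polynomials for the Chebyshev weight, so it vanishes by the Weierstrass theorem.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:monotone}, for every $s\in(0,1]$ the quantity $\|\cb\|_s$ is finite, and for any samples $\xib_1,\dots,\xib_n\in\Gamma$,
\begin{align}
  \|X-\Xt_\ell\|_{\F}&\leq\sqrt n\,\|\cb\|_s\,(\ell+1)^{-\left(\frac1s-1\right)}, && \ell\geq0,\label{eq:error}\\
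  \sigma_\ell&\leq 2^{\frac1s-1}\sqrt n\,\|\cb\|_s\,(\ell+1)^{-\left(\frac1s-1\right)}, && 1\leq\ell\leq\min\{m,n\}.\label{eq:sigma}
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coefficients}, $\|\cb\|_s<\infty$ and the $j$-th column of $X-\Xt_\ell$ is $\sum_{\qb\notin\Lambda_\ell}\cb_{\qb}T_{\qb}(\xib_j)$. Hence
\begin{equation}\label{eq:columns}
  \|X-\Xt_\ell\|_{\F}\leq\sqrt n\sum_{\qb\notin\Lambda_\ell}\|\cb_{\qb}\|.
\end{equation}
A discarded coefficient is no larger than any of the $\ell$ retained ones, so $(\ell+1)\|\cb_{\qb}\|^s\leq\|\cb\|_s^s$ for $\qb\notin\Lambda_\ell$. Consequently,
\[
  \sum_{\qb\notin\Lambda_\ell}\|\cb_{\qb}\|
  \leq\left(\frac{\|\cb\|_s}{(\ell+1)^{1/s}}\right)^{1-s}\sum_{\qb\notin\Lambda_\ell}\|\cb_{\qb}\|^s
  \leq\|\cb\|_s\,(\ell+1)^{-\left(\frac1s-1\right)},
\]
which proves \eqref{eq:error}. Since $\Xt_{\ell-1}$ has rank less than $\ell$, we have $\sigma_\ell\leq\|X-\Xt_{\ell-1}\|_{\F}$. Now \eqref{eq:sigma} follows from \eqref{eq:error} and $\ell\geq(\ell+1)/2$.
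\end{proof}

\begin{remark}
For a fixed $s$, the proof only requires data of class $C^N$ with $N>p/s$. It also covers samples from an arbitrary compact set $\Gamma'$, rescaled to lie in the cube, when the assumptions hold only with $\Gamma'$ in place of $\Gamma$. Take a smooth cutoff $0\leq\chi\leq1$ that equals $1$ on $\Gamma'$ and is compactly supported in an open set where $A$ and $\bb$ are smooth and $A+A\tr$ is positive definite. Replacing $A$ by $\chi(A+A\tr)/2+(1-\chi)I$ and $\bb$ by $\chi\bb$ leaves $X$ unchanged, and Theorem~\ref{thm:main} applies to the modified system.
\end{remark}

\section{Holomorphic data}\label{sec:holomorphic}
We now express the estimates through the quantities $\rhob$ and $C_{\cO}$ that occur in \eqref{eq:SV}. For $\rhob\in(1,\infty)^p$, the Bernstein polyellipse is
\[
  \cH_{\rhob}\coloneqq\prod_{k=1}^p\big\{(z+z^{-1})/2 \colon z\in\CC,\ 1\leq|z|\leq\rho_k\big\}.
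\]

\begin{theorem}\label{thm:constants}
In the setting of Theorem~\ref{thm:main}, suppose that $\xb$ extends holomorphically to an open set $\cO\supset\cH_{\rhob}$, on which $\|\xb\|\leq C_{\cO}$. Then there is a constant $\Ct$, depending only on $p$, $s$, and $\rhob$, such that for $1\leq\ell\leq\min\{m,n\}$,
\[
  \max\big\{\|X-\Xt_\ell\|_{\F},\,\sigma_\ell\big\}
  \leq\sqrt n\,\Ct\,\min\big\{C_{\cO},\|\cb\|_s\big\}\,(\ell+1)^{-\left(\frac1s-1\right)}.
\]
The bound on $\|X-\Xt_\ell\|_{\F}$ holds for all $\ell\geq0$.
\end{theorem}
\begin{proof}
Let $r\coloneqq\min_k\log\rho_k$. For real $\thb$ and complex $t$ with $|t|\leq r$, we have $\cos(\theta_k+t)=(z+z^{-1})/2$ with $z=e^{\pm\mathrm{i}(\theta_k+t)}$, and one of the two signs gives $1\leq|z|\leq\rho_k$. Thus $t\mapsto\xb(\cos(\thb+t\eb_k))$ is holomorphic and bounded by $C_{\cO}$ on this disc, and Cauchy's inequality yields $M_j\leq j!\,r^{-j}C_{\cO}$ for all $j$. By \eqref{eq:summable} and Theorem~\ref{thm:main}, we may take $\Ct=2^{1/s-1}K\max\{1,N!\,r^{-N}\}$, with $K$ and $N$ as in Lemma~\ref{lem:coefficients}.
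\end{proof}

For completeness, we show that such an extension exists under the hypotheses of \cite{SV26}. It is supplied by the Chebyshev series itself, so no local extensions have to be glued together. The same computation gives the known exponential-type rate mentioned in \cite[Rem.~3.1]{SV26}; cf.\ \cite[Ch.~3]{ABW22} and \cite[Thm.~3.1]{OR16}. Here, and only here, we use the local holomorphic implicit function theorem \cite[Sec.~10.2]{Die69}: if a $\CC^m$-valued map $H(\vb,\thb)$ is holomorphic near one of its zeros and $\partial_{\vb}H$ is invertible there, then the nearby zeros form the graph of a holomorphic function of $\thb$.

\begin{proposition}[Geometric decay]\label{prop:geometric}
In the setting of Theorem~\ref{thm:main}, suppose that $A$, $\bb$, and $g$ are real analytic. Then $S\coloneqq\sum_{\qb}e^{\gamma|\qb|}\|\cb_{\qb}\|$ is finite for some $\gamma>0$. Theorem~\ref{thm:constants} applies with $C_{\cO}=S$ whenever $1<\rho_k<e^{\gamma/p}$ for all $k$, and
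\[
  \|X-\Xt_\ell\|_{\F}\leq\sqrt n\,S\,e^{-\gamma\lfloor\ell^{1/p}\rfloor},\qquad \ell\geq 0.
\]
\end{proposition}
\begin{proof}
The matrix $\partial_{\vb}H=A(\cos\thb)+g'(\vb)$ is invertible at real points, and $\ub$ is continuous. Near each point of $\R^p$, therefore, $\ub$ agrees with a holomorphic function. Cauchy's inequality and a finite cover of $[-\pi,\pi]^p$ give $C,r>0$ such that $M_j\leq C\,j!\,r^{-j}$ for all $j$. For $\qb\neq\bm 0$, \eqref{eq:decay} then implies
\[
  e^{r|\qb|/2}\|\cb_{\qb}\|=\sum_{j\geq0}\frac{(r|\qb|/2)^j}{j!}\,\|\cb_{\qb}\|\leq 2^pC\sum_{j\geq0}2^{-j}=2^{p+1}C,
\]
so $S<\infty$ for $\gamma=r/4$.

The univariate identity $T_j((z+z^{-1})/2)=(z^j+z^{-j})/2$ shows that $|T_{\qb}|\leq e^{\gamma|\qb|}$ on the polyellipse whose parameters all equal $e^{\gamma/p}$. On its interior $\cO$, the Chebyshev series converges uniformly to a holomorphic extension of $\xb$ bounded by $S$.

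Lastly, put $L\coloneqq\lfloor\ell^{1/p}\rfloor$. Only $L^p\leq\ell$ indices satisfy $|\qb|<L$. By the choice of $\Lambda_\ell$, the sum in \eqref{eq:columns} is at most $\sum_{|\qb|\geq L}\|\cb_{\qb}\|\leq Se^{-\gamma L}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For a monotone system with finitely many parameters, the superalgebraic convergence of the best $\ell$-term Chebyshev approximant and the corresponding decay of the singular values follow from smoothness alone. Holomorphy enters only when one asks for an exponential-type rate.

As in \cite{SV26}, our estimates are not uniform in the number of parameters: the bound on $\|\cb\|_s$ uses more than $p/s$ derivatives. For estimates that survive the limit $p\to\infty$, one must exploit the unequal influence of the parameters, as the anisotropic theory of \cite{CD15,ABW22} does.

\appendix
\section{Scaling of the constants}\label{app:constants}
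This appendix explains why Theorems~\ref{thm:main} and~\ref{thm:constants} contain only one of the factors $C_{\cO}$ and $\|\cb\|_s$ at a time. Take $m=n=p=1$, the sample $\xi_1=1$, and
\[
  A\equiv1,\qquad g(t)=t,\qquad b(\xi)=2\varepsilon(2+\xi),\qquad\varepsilon>0.
\]
All hypotheses of \cite{SV26} hold, and $x(\xi)=\varepsilon(2+\xi)$. With $\rho=2$ and $\cO=\{|z|<3\}$, we obtain
\[
  \sup_{\cO}|x|=5\varepsilon,\qquad\|\cb\|_1=3\varepsilon,\qquad X=3\varepsilon,\qquad\Xt_1=2\varepsilon .
\]
If $C_{\cO}$ is the exact supremum, as it is defined in \cite{SV26}, the Frobenius estimate in \eqref{eq:SV} with $s=\ell=1$ becomes $\varepsilon\leq15\,\Ct(1,1,2)\,\varepsilon^2$. This fails for small $\varepsilon$. To retain the product form, one can either require $C_{\cO}\geq1$ or let $\Ct$ depend on the system. Theorem~\ref{thm:main} yields \eqref{eq:SV} in both cases, with $\Ct=2^{1/s-1}$ and $\Ct=2^{1/s-1}/C_{\cO}$, respectively. (If $C_{\cO}=0$, there is nothing to prove.)

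In the same example, $\sigma_1=3\varepsilon$ exceeds $\|X-\Xt_1\|_{\F}=\varepsilon$. This is why we compare $\sigma_\ell$ with the error of $\Xt_{\ell-1}$, whereas \cite{SV26} uses $\Xt_\ell$. The resulting factor $2^{1/s-1}$ cannot be lowered, since a nonzero constant solution gives equality in \eqref{eq:sigma} at $\ell=1$.

\begin{footnotesize}
\begin{thebibliography}{ABW22}

\bibitem[ABW22]{ABW22}
B.~Adcock, S.~Brugiapaglia, and C.~G. Webster, \emph{Sparse Polynomial Approximation of High-Dimensional Functions}, SIAM, Philadelphia, 2022.

\bibitem[CL23]{CL23}
A.~Chernov and T.~L\^e, Analytic and Gevrey class regularity for parametric semilinear reaction-diffusion problems and applications in uncertainty quantification, 2023, arXiv:2309.17397.

\bibitem[CD15]{CD15}
A.~Cohen and R.~DeVore, Approximation of high-dimensional parametric PDEs, \emph{Acta Numer.} \textbf{24} (2015), 1--159.

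\bibitem[Die69]{Die69}
J.~Dieudonn\'e, \emph{Foundations of Modern Analysis}, Academic Press, New York, 1969.

\bibitem[DTU16]{DTU16}
D.~D\~ung, V.~N. Temlyakov, and T.~Ullrich, Hyperbolic cross approximation, 2016, arXiv:1601.03978.

\bibitem[GH19]{GH19}
M.~Griebel and H.~Harbrecht, Analysis of tensor approximation schemes for continuous functions, 2019, arXiv:1903.04234.

\bibitem[HSZ26]{HSZ26}
B.~Haasdonk, B.~Stamm, and Z.~Zeng, Model order reduction for parametric dissipative quantum systems, 2026, arXiv:2610.12017.

\bibitem[HSS23]{HSS23}
H.~Harbrecht, M.~Schmidlin, and C.~Schwab, The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs, 2023, arXiv:2310.01256.

\bibitem[KT11]{KT11}
D.~Kressner and C.~Tobler, Low-rank tensor Krylov subspace methods for parametrized linear systems, \emph{SIAM J. Matrix Anal. Appl.} \textbf{32} (2011), 1288--1316.

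\bibitem[OR16]{OR16}
M.~Ohlberger and S.~Rave, Reduced basis methods: success, limitations and future challenges, 2016, arXiv:1511.02021.

\bibitem[SV26]{SV26}
M.~Sutti and T.~Vanzan, Low-rank solutions to a class of parametrized systems using Riemannian optimization, 2026, arXiv:2604.07136.

\bibitem[Tre13]{Tre13}
L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, Philadelphia, 2013.

\end{thebibliography}
\end{footnotesize}

\end{document}
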